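# From a Fan-KKM principle without finite-dimensional closedness to extended real-valued equilibria under the Brézis–Nirenberg–Stampacchia condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fan-KKM principles of Brézis–Nirenberg–Stampacchia type, including a recent variant due to Gwinner, rest on three hypotheses: coercivity, closedness on all finite-dimensional parts, and a closure condition for intersections. We keep the first and the third and show that the second can be replaced by a one-sided condition along line segments. The proof combines polyhedral chains with a Baire category argument. As a consequence, hemicontinuity of the bifunction suffices in Gwinner's general existence theorem for extended real-valued equilibria when the extended real-valued term is lower semicontinuous. For convex problems that satisfy the closure condition and whose bifunction vanishes on the diagonal, solvability on all compact convex subsets turns out to be equivalent to solvability on all line segments. We also solve coercive variational inequalities for upper sign-continuous operators with convex weak* compact values that satisfy the closure condition.

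**MSC:** 47H04; 47H10; 47J20; 49J40; 55M20

**Keywords:** Fan-KKM principle; Hemicontinuity; Extended real-valued equilibria; Pseudomonotone bifunction; Polyhedral chain

## 1 Introduction

Fan's form [5] of the Knaster–Kuratowski–Mazurkiewicz (KKM) principle concerns closed sets. The sets that arise from pseudomonotone problems are usually not closed. Brézis, Nirenberg, and Stampacchia [2] therefore replaced closedness by two weaker hypotheses: closedness on every finite-dimensional subspace, and a closure condition for intersections indexed by convex sets.

Both hypotheses persist in the later refinements. Chowdhury and Tan [3] and Gwinner [10] assume closedness on polytopes; see also Ding and Tarafdar [4]. Kalmoun [15] and Fakhar and Zafarani [8] assume transfer closedness on polytopes, and Fakhar, Lotfipour, and Zafarani [7] work with intersectional closedness. These assumptions concern polytopes of every dimension, and their purpose is to make the classical KKM theorem applicable there.

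Monotone problems need less, namely hemicontinuity. For this reason the existence theorem for monotone bifunctions in [10, Theorem 3.2] is not a case of the general existence theorem [10, Theorem 2.3] and receives a separate proof.

We show that, once the closure condition holds, a one-dimensional condition is enough, with no monotonicity at all. Theorem 2.2 contains the main theorem [10, Theorem 2.2], and it is a strict extension already in the plane. Under the closure condition, its one-dimensional hypothesis follows from each of the closedness notions just listed. For convex equilibrium problems with a bifunction that vanishes on the diagonal, this hypothesis is also necessary for solvability on all segments (Theorem 3.2).

The difficulty lies in finite dimensions. One cannot pass to the closures of the sets. Local selections, as used by He and Yannelis [12], need not exist either (Example 2.1). We construct instead a chain map that contradicts the Hopf trace formula. The obstruction to this construction is a winding number, and the main step is to prove that it vanishes.

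Section 2 contains the KKM principle, examples, and a general existence theorem for equilibria. Section 3 treats bifunctions of monotone type and the reduction to segments. Section 4 deals with set-valued operators, and Section 5 concludes.

## 2 A Fan-KKM principle without finite-dimensional closedness and a general existence theorem for equilibria

All vector spaces are real, and topological vector spaces need not be Hausdorff. We write Conv, aff, and cl for the convex hull, affine hull, and closure. Closed and open segments are $[z,y]$ and $(z,y)$. A polytope is the convex hull of a nonempty finite set.

Let $X$ be convex. A map $M:X\to2^X$ is a *KKM covering* if $\operatorname{Conv}N\subset\bigcup_{y\in N}M(y)$ for every finite $N\subset X$. We abbreviate
$$M[D]=\bigcap_{v\in D}M(v),\qquad M[z,y]=\bigcap_{v\in[z,y]}M(v).$$
The result to be improved reads as follows.

**Theorem 2.1** ([10, Theorem 2.2]) *Let $X$ be a nonempty convex subset of a topological vector space, and let $M:X\to2^X$ be a KKM covering. Suppose that*

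(a) *$\operatorname{cl}_XM[C_0]$ is compact for some convex compact $C_0\subset X$;*

(b) *$M(y)\cap D$ is closed in $D$ for every polytope $D\subset X$ and every $y\in D$;*

(c) *$K\cap D\cap\operatorname{cl}_XM[D]=K\cap D\cap M[D]$ for every compact $K\subset X$ and for $D=\operatorname{Conv}N$ and $D=\operatorname{Conv}(C_0\cup N)$, where $N\subset X$ is nonempty and finite.*

*Then $M[X]\ne\emptyset$.*

Our main result is the following.

**Theorem 2.2** *Let $X$ be a nonempty convex subset of a topological vector space, and let $M:X\to2^X$ be a KKM covering. Suppose that*

(i) *there are a nonempty convex compact set $C_0\subset X$ and a compact set $K_0\subset X$ with $M[C_0]\subset K_0$;*

(ii) *if $z,y\in X$ are distinct, $w\in(z,y)$, and $x\in M[x,y]$ for all $x\in(z,w)$, then $z\in M(y)$;*

(iii) *if $z,y\in X$, $K\subset X$ is compact, and $z\in\operatorname{cl}(K\cap M[z,y])$, then $z\in M(y)$.*

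*Then $M[X]\neq\emptyset$.*

Condition (ii) holds, for instance, if each $M(y)$ has a closed intersection with every segment ending at $y$. Condition (iii) is the closure condition of [2], required only for segments and within compact sets. Condition (i) is of the type introduced by Fan [6].

The theorem will be derived from a statement about the complements of the sets $M(y)$.

**Proposition 2.1** *Let $\Delta\subset\mathbb R^n$ be a polytope, and let $P:\Delta\to2^\Delta$ satisfy $x\notin\operatorname{Conv}P(x)$ for all $x\in\Delta$. Suppose that, whenever $y\in P(z)$,*

(P1) *$P(x)\cap[z,y]\ne\emptyset$ for all $x\in\Delta$ sufficiently close to $z$;*

(P2) *there are points $x\in(z,y)$ arbitrarily close to $z$ with $P(x)\cap(x,y]\neq\emptyset$.*

*Then $P(x)=\emptyset$ for some $x\in\Delta$.*

### 2.1 Proof of the finite-dimensional statement

Throughout this subsection we assume the hypotheses of Proposition 2.1 and, for a contradiction, that all values of $P$ are nonempty. Put $P(x)=\Delta$ for $x\in\mathbb R^n\setminus\Delta$. For $z\in\Delta$, (P1) then holds for all $x\in\mathbb R^n$ near $z$.

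By Kakutani's separation theorem [14], two disjoint convex sets are contained in complementary convex sets. Hence for each $x\in\mathbb R^n$ we can fix a convex set $H(x)$ with convex complement such that
$$P(x)\subset H(x),\qquad x\notin H(x).$$

**Lemma 2.1** *Let $z\in\Delta$, and let $Y\subset P(z)$ be finite.*

1. *For all $x$ sufficiently close to $z$, if $z\notin H(x)$, then $Y\subset H(x)$.*
2. *For $y\in Y$, every neighborhood of $z$ contains a nondegenerate subsegment of $(z,y)$ all of whose points $x$ satisfy $z\notin H(x)$.*

*Proof* If neither $z$ nor $y$ lies in $H(x)$, then $[z,y]$ misses $H(x)$. So the first assertion follows from (P1).

For the second, use (P2) to choose $x_1\in(z,y)$ close to $z$ and $p\in P(x_1)\cap(x_1,y]$. By (P1) at $x_1$, the set $H(x)$ meets $[x_1,p]$ for all $x\in(z,x_1)$ near $x_1$. If it also contained $z$, it would contain $x$. □

We use polyhedral chains in $\mathbb R^n$ with coefficients in $\mathbb Z_2$; see [9]. A $k$-chain is a finite sum of affine $k$-simplices, where a simplex is identified with its subdivisions. Let $\mathcal P$ be the resulting chain complex, and let $|c|$ be the compact support of a chain $c$. Complexes are augmented, so a $0$-cycle has an even number of terms, and all chain maps preserve the augmentation. We need three standard facts.

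(F1) We have $|\partial c|\subset|c|$ and $|c+c'|\subset|c|\cup|c'|$. The assignment that sends a finite set to the simplex it spans, or to $0$ if the set is affinely dependent, commutes with $\partial$.

(F2) A cycle supported in a convex set bounds a chain supported in that set, namely a cone over the cycle.

(F3) Let $c$ be an $m$-chain, $m\geq1$, supported in an affine subspace $\Pi$. If $\dim\Pi<m$, then $c=0$. If $\dim\Pi=m$, then the indicator function of $|c|$ is locally constant on $\Pi\setminus|\partial c|$; in particular, $\partial c=0$ implies $c=0$.

A *frame* consists of the following data.

- A chain complex $\mathcal C$ over $\mathbb Z_2$ with a finite basis of *cells* of degrees $k\ge0$, in which every $0$-cell has augmentation $1$. The cells that occur in $\partial\sigma$ are the *facets* of $\sigma$.
- For each $k$-cell $\sigma$, a polytope $\Sigma(\sigma)\subset\Delta$, its *carrier*, such that
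$$\dim\Sigma(\sigma)\le k+1,\qquad \Sigma(\rho)\subset\Sigma(\sigma)\ \text{ for all facets }\rho\text{ of }\sigma.\tag{1}$$
- A distinguished carried map $F$.

Here a *carried map* is a chain map $g:\mathcal C\to\mathcal P$ with $|g\sigma|\subset\Sigma(\sigma)$ for all cells $\sigma$. It is a map *into* a set $Q$ if all $|g\sigma|$ lie in $Q$.

The next lemma is the usual acyclic carrier argument. The dimension bound in (1) makes the chain homotopy unique.

**Lemma 2.2** *Let $\mathcal C$ be a frame, and let $Q\subset\mathbb R^n$ be convex.*

1. *If $Q$ meets all carriers, then there is a carried map into $Q$.*
2. *For carried maps $g,g'$ there is exactly one linear map $h=h(g,g'):\mathcal C\to\mathcal P$ of degree one with $\partial h+h\partial=g+g'$ and $|h\sigma|\subset\Sigma(\sigma)$ for all cells $\sigma$.*
3. *We have $h(g,g')=h(F,g)+h(F,g')$. If $g$ and $g'$ are maps into $Q$, then all $|h(g,g')\sigma|$ lie in $Q$.*

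*Proof* For the first assertion, send each $0$-cell to a point of $Q$ in its carrier. Then apply (F2) in $Q\cap\Sigma(\sigma)$, by induction on the degree.

Suppose that $h$ has been determined below the degree of $\sigma$. Then $g\sigma+g'\sigma+h\partial\sigma$ is a cycle supported in $\Sigma(\sigma)$; the last term is absent for a $0$-cell. By (F2) it bounds a chain $h\sigma$ supported in $\Sigma(\sigma)$. This chain is unique by (1) and (F3).

Uniqueness gives the additivity formula. If $g,g'$ are maps into $Q$, then by induction the above cycle is supported in $Q\cap\Sigma(\sigma)$. By (F2) and uniqueness, so is $h\sigma$. □

Let $\mathcal C_\sigma$ be the subframe spanned by $\sigma$ and its iterated facets. By uniqueness, $h(g,g')\sigma$ depends only on the restrictions of $g,g'$ to $\mathcal C_\sigma$.

Suppose that $P(x)$ meets all carriers of $\mathcal C_\sigma$. Choose a carried map $g$ of $\mathcal C_\sigma$ into $H(x)$, and define
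$$\mu_\sigma(x)=\begin{cases}1&\text{if }x\in|h(F,g)\sigma|,\\0&\text{otherwise.}\end{cases}$$
This does not depend on $g$. Indeed, by Lemma 2.2 another choice changes $h(F,g)\sigma$ by a chain supported in $H(x)$, and $x\notin H(x)$.

We call $\sigma$ *free at $x$* if $P(x)$ meets all carriers of $\mathcal C_\sigma$, $x\notin|F\sigma|$, and $\mu_\sigma(x)=0$. The following lemma is the main step.

**Lemma 2.3** *Let $\sigma$ be a $k$-cell whose carrier $\Sigma$ has dimension $k+1$, and let $V$ be an open ball in $\Pi=\operatorname{aff}\Sigma$. Suppose that, for every $x\in V$, the set $P(x)$ meets all carriers of $\mathcal C_\sigma$, $x\notin|F\sigma|$, and all facets of $\sigma$ are free at $x$. Then $\mu=\mu_\sigma$ is constant on $V$.*

*Proof* We work with the frame $\mathcal C_\sigma$, and all topological notions refer to $\Pi$. Put $W_i=\{x\in V:\mu(x)=i\}$ for $i=0,1$. Note that $\mu=0$ on the open set $V\setminus\Sigma$.

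**1) The level sets are countable unions of convex sets.** For $z\in V\cap\Sigma$, choose a finite set $Y_z\subset P(z)\cap\Sigma$ that meets all carriers. Choose a carried map $g_z$ into $\operatorname{Conv}Y_z$, and put $c_z=h(F,g_z)\sigma$. By hypothesis, $z$ is not in the support of
$$\partial c_z=F\sigma+g_z\sigma+h(F,g_z)\partial\sigma.$$
Choose an open ball $B_z\subset V$ about $z$ that misses $|\partial c_z|$ and $\operatorname{Conv}Y_z$, and on which Lemma 2.1(1) holds for $Y_z$. By (F3), the indicator function of $|c_z|$ equals $\mu(z)$ throughout $B_z$.

If $x\in B_z$ and $z\notin H(x)$, then $g_z$ is a map into $H(x)$, and so $\mu(x)=\mu(z)$. Thus
$$x\in B_z,\quad\mu(x)\ne\mu(z)\quad\Longrightarrow\quad z\in H(x).\tag{2}$$
Together with Lemma 2.1(2), this gives:

(∗) For $z\in V\cap\Sigma$ and $y\in Y_z$, every neighborhood of $z$ contains a nondegenerate subsegment of $(z,y)$ on which $\mu=\mu(z)$.

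For $z\in V\setminus\Sigma$, choose a ball $B_z\subset V\setminus\Sigma$ about $z$. Then (2) holds trivially.

Fix a countable base of $V$ consisting of open balls $U$. Define the *pieces*
$$L(U,i)=\{z\in U: z\in H(x)\text{ for all }x\in U\cap W_{1-i}\}.$$
Each piece is convex, and $L(U,i)\subset W_i$ because $x\notin H(x)$. By (2), $z\in L(U,\mu(z))$ whenever $z\in U\subset B_z$.

**2) An auxiliary assertion.** Let $L=L(U,i)$ and $z\in L\cap\Sigma$. Let $O$ be a nonempty open cone in the vector space $\Pi-z$. Suppose that $W_{1-i}$ is dense in $(z+O)\cap B$ for some open ball $B$ about $z$. We claim that there are a unit vector $\nu\in\Pi-z$, a vector $e\in O$, and a point $y\in Y_z$ with
$$\langle\nu,w-z\rangle\le0\ \ \forall w\in L,\qquad\langle\nu,e\rangle>0,\qquad\langle\nu,y-z\rangle>0.\tag{3}$$

By (1), the carriers of the facets of $\sigma$ lie in finitely many hyperplanes of $\Pi$. Choose a unit vector $d\in O$ parallel to none of them. Shrink $O$ to a thin convex open cone about $d$, and shrink $B$, so that $B\subset B_z\cap U$ and $(z+O)\cap B$ misses these hyperplanes. Choose
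$$x_j\in W_{1-i}\cap(z+O)\cap B,\qquad x_j\to z,\qquad \frac{x_j-z}{\|x_j-z\|}\to d.$$

Since $x_j\notin H(x_j)$, there is a unit vector $\nu_j\in\Pi-z$ with
$$\langle\nu_j,w-x_j\rangle\le0\qquad\forall w\in H(x_j)\cap\Pi.$$
We may assume that $\nu_j\to\nu$. By definition of the pieces, $L\subset H(x_j)$. Passing to the limit gives the first inequality in (3). Taking $w=z$ and dividing by $\|x_j-z\|$ gives $\langle\nu,d\rangle\ge0$. As $O$ is open, there is $e\in O$ with $\langle\nu,e\rangle>0$ and $z+e\in B$.

Let $g_j$ be a carried map into $H(x_j)$, and put
$$b_j=h(g_z,g_j)\sigma=c_z+h(F,g_j)\sigma.$$
Since $x_j\in B_z$ and $\mu(x_j)\ne\mu(z)$, the point $x_j$ lies in the support of exactly one of the two summands. Hence $x_j\in|b_j|$.

The chain
$$\partial b_j=g_z\sigma+g_j\sigma+h(g_z,g_j)\partial\sigma$$
is supported in the union of $\operatorname{Conv}Y_z$, $H(x_j)\cap\Pi$, and the above hyperplanes. For large $j$, the segment $[x_j,x_j+e]$ lies in $(z+O)\cap B$, so it misses $\operatorname{Conv}Y_z$ and the hyperplanes. It also misses $H(x_j)$, because $x_j\notin H(x_j)$ and $\langle\nu_j,e\rangle>0$. By (F3) and Lemma 2.2(3),
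$$x_j+e\in|b_j|\subset\operatorname{Conv}\bigl(Y_z\cup(H(x_j)\cap\Pi)\bigr).$$
Consequently,
$$\langle\nu_j,e\rangle\le\max\Bigl\{0,\ \max_{y\in Y_z}\langle\nu_j,y-x_j\rangle\Bigr\}.$$
Letting $j\to\infty$ yields the last inequality in (3).

**3) Each $W_i$ lies in the closure of its interior.** Otherwise there is an open set $G\subset V$ that meets $W_i$ and in which $W_{1-i}$ is dense. Let $\mathcal L$ be the countable family of nonempty pieces $L(U,i)$ with $U\subset G$. It covers $W_i\cap G$.

Choose $L\in\mathcal L$ of maximal dimension. The relative interior of $L$ cannot be covered by countably many proper affine subspaces of $\operatorname{aff}L$. It therefore contains a point $z$ such that
$$L'\in\mathcal L,\quad z\in\operatorname{aff}L'\quad\Longrightarrow\quad\operatorname{aff}L'=\operatorname{aff}L.$$
Since $\mu$ is not constant near $z$, we have $z\in\Sigma$.

Let $y\in Y_z$. By (∗), uncountably many points of $(z,y)$ lie in $W_i\cap G$, so two of them lie in the same $L'\in\mathcal L$. Then $z,y\in\operatorname{aff}L'$. It follows that $Y_z\subset\operatorname{aff}L$.

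Now apply step 2 with $O=\Pi-z$. Since $z$ is a relative interior point of $L$, the first inequality in (3) gives $\langle\nu,w-z\rangle=0$ on $\operatorname{aff}L$. This contradicts the last inequality in (3).

**4) Conclusion.** Let $A$ be the set of points of $V$ near which $\mu$ is not constant. It is closed in $V$ and contained in $\Sigma$. Suppose that $A\ne\emptyset$.

The countably many pieces cover $A$. By Baire's theorem there are a piece $L=L(U,i)$, a point $z\in A\cap L$, and an open ball $B\subset V$ about $z$ with $A\cap B\subset\operatorname{cl}L$. Therefore
$$\mu\text{ is constant on every convex subset of }B\setminus\operatorname{cl}L.\tag{4}$$

By step 3 there are interior points $x_j\in B$ of $W_{1-i}$ with $x_j\to z$. They do not lie in $\operatorname{cl}L$. Choose unit vectors $\eta_j\in\Pi-z$ with $\langle\eta_j,w-x_j\rangle<0$ for all $w\in\operatorname{cl}L$. By (4), $\mu=1-i$ on $\{w\in B:\langle\eta_j,w-x_j\rangle\ge0\}$. Passing to a subsequence with $\eta_j\to\eta$, we obtain
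$$\mu=1-i\quad\text{on }B_\eta:=\{w\in B:\langle\eta,w-z\rangle>0\}.$$

Apply step 2 with $O=\{e\in\Pi-z:\langle\eta,e\rangle>0\}$, and put $B_\nu=\{w\in B:\langle\nu,w-z\rangle>0\}$. By the first two inequalities in (3), $B_\nu$ misses $\operatorname{cl}L$ and meets $B_\eta$. Hence $\mu=1-i$ on $B_\nu$ by (4). By the last inequality in (3), $B_\nu$ contains all points of $(z,y)$ near $z$, for some $y\in Y_z$. This contradicts (∗).

Thus $A=\emptyset$, and $\mu$ is constant on the connected set $V$. □

We call a frame *admissible* if each cell $\sigma$ is equipped with an open ball $U(\sigma)\subset\mathbb R^n$, its *domain*, such that

- $\sigma$ is free at every point of $U(\sigma)$;
- $U(\sigma)\subset U(\rho)$ for every facet $\rho$ of $\sigma$.

The cells whose domain contains a given point $z$ then span a subframe $\mathcal C(z)$. The empty frame is admissible.

**Lemma 2.4** *Let $\mathcal C$ be admissible, $z\in\Delta$, and $\varepsilon>0$. Then $\mathcal C$ can be enlarged to an admissible frame by finitely many new cells with the following properties. They all have the same domain, a ball about $z$ of radius less than $\varepsilon$. One of them is a $0$-cell. Every cycle of $\mathcal C(z)$ bounds a chain of new cells.*

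*Proof* **1) Construction.** Choose a nonempty finite set $Y\subset P(z)$ that meets all carriers of $\mathcal C(z)$. Let $\mathcal S$ be the chain complex of the full abstract simplex with vertex set $Y$. Full simplices are acyclic. By induction on the degree, there is therefore a chain map $q:\mathcal C(z)\to\mathcal S$ such that $q\rho$ uses only vertices in $Y\cap\Sigma(\rho)$.

We attach the mapping cylinder of $q$. First add the simplices $s$ of $\mathcal S$ as new cells. Let $Fs$ be the affine simplex from (F1), and put
$$\Sigma(s)=\operatorname{Conv}(s\cup\{z\}).$$
Then $Fq$ is a carried map of $\mathcal C(z)$ into $\operatorname{Conv}Y\subset H(z)$.

Next, for each $k$-cell $\rho$ of $\mathcal C(z)$, add a $(k+1)$-cell $\rho'$. Extend the prime linearly to chains, and put
$$\partial\rho'=\rho+q\rho+(\partial\rho)',\qquad F\rho'=h(F,Fq)\rho,\qquad\Sigma(\rho')=\operatorname{Conv}(\Sigma(\rho)\cup\{z\}).$$
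For a $0$-cell $\rho$ the term $(\partial\rho)'$ is absent. Then $\partial\partial=0$, the extended $F$ is a carried map, and (1) holds. So we have a frame.

If $c$ is a cycle of $\mathcal C(z)$, then $qc=\partial b$ for some $b\in\mathcal S$, and $c=\partial(c'+b)$.

**2) The domain.** We have $z\notin|Fs|$, because $z\notin\operatorname{Conv}Y$. We have $z\notin|F\rho'|$, because $\rho$ is free at $z$. Every new carrier contains a segment $[z,y]$ with $y\in Y$. By (P1), we can therefore choose an open ball $U$ about $z$, of radius less than $\varepsilon$, such that

- $U$ lies in the domains of all cells of $\mathcal C(z)$;
- $U$ misses $|F\sigma|$ for all new cells $\sigma$;
- $P(x)$ meets all new carriers for every $x\in U$.

We give all new cells the domain $U$.

**3) Freeness.** It remains to prove that $\mu_\sigma=0$ on $U$ for each new $k$-cell $\sigma$. By induction on $k$ and the choice of $U$, we may assume that the facets of $\sigma$ are free on $U$.

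If $\dim\Sigma(\sigma)\le k$, then every $(k+1)$-chain supported in $\Sigma(\sigma)$ vanishes, so $\mu_\sigma=0$.

Let $\dim\Sigma(\sigma)=k+1$. By Lemma 2.3, $\mu_\sigma$ is constant on $V=U\cap\operatorname{aff}\Sigma(\sigma)$. The carrier $\Sigma(\sigma)$ is the convex hull of $z$ and a polytope of dimension at most $k$, so $z$ is one of its vertices. Hence $V$ contains points outside $\Sigma(\sigma)$. Since $\mu_\sigma$ vanishes outside $\Sigma(\sigma)$, it vanishes on $V$ and thus on all of $U$. □

The remaining passage from local to global chains follows a classical pattern from the proofs of Lefschetz-type theorems; compare [1].

*Proof of Proposition 2.1* **1)** Starting with the empty frame $\mathcal C_{-1}$, we construct admissible frames $\mathcal C_0\subset\dots\subset\mathcal C_n$. At stage $k$, apply Lemma 2.4 to $\mathcal C_{k-1}$ at every $z\in\Delta$, with a radius less than half of each radius selected at earlier stages. Select finitely many centers whose open balls of half the radius cover $\Delta$. Let $\mathcal C_k$ be obtained from $\mathcal C_{k-1}$ by attaching the corresponding families of new cells disjointly.

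**2)** Let $\mathcal T$ be a triangulation of $\Delta$ whose mesh $\delta$ is less than a quarter of each selected radius. For each $k$-simplex $\tau$ of $\mathcal T$, choose a center $z_\tau$ of stage $k$, with radius $r_\tau$, such that $\operatorname{dist}(z_\tau,\tau)<r_\tau/2$. If $\tau_1$ is a facet of $\tau$, then
$$\|z_\tau-z_{\tau_1}\|<\tfrac12r_\tau+\delta+\tfrac12r_{\tau_1}<r_{\tau_1}.$$
Thus the cells attached at $z_{\tau_1}$ in stage $k-1$ belong to $\mathcal C_{k-1}(z_\tau)$.

We define a chain map $\chi$ from the simplicial chain complex $C_*(\mathcal T;\mathbb Z_2)$ to $\mathcal C_n$ such that, for each $k$-simplex $\tau$, the chain $\chi\tau$ consists of cells attached at $z_\tau$ in stage $k$. For a vertex, take any such $0$-cell. For $k\ge1$, the chain $\chi\partial\tau$ is a cycle of $\mathcal C_{k-1}(z_\tau)$, and Lemma 2.4 supplies $\chi\tau$.

The cells in $\chi\tau$ are free on their domain. So $\psi=F\chi$ satisfies
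$$\|w-z_\tau\|\ge r_\tau\qquad\forall w\in|\psi\tau|.\tag{5}$$

**3)** Choose a subdivision $\mathcal T'$ of $\mathcal T$ in which the finitely many chains $\psi\tau$ are simplicial. Let $\lambda:\mathcal T'\to\mathcal T$ be a simplicial map that sends each vertex to a vertex of the smallest simplex of $\mathcal T$ containing it.

Then $\lambda\psi$ is an augmentation-preserving chain map of $C_*(\mathcal T;\mathbb Z_2)$ into itself. Since $\Delta$ is convex, its Lefschetz number is $1$. By the Hopf trace formula, some simplex $\tau$ occurs in $\lambda\psi\tau$.

Hence a simplex of $\psi\tau$ lies together with $\tau$ in one simplex of $\mathcal T$. Its points have distance less than $\delta+r_\tau/2<r_\tau$ from $z_\tau$. This contradicts (5). □

### 2.2 Proof of the principle. Discussion and examples

*Proof of Theorem 2.2* **1)** Let $\Delta\subset X$ be a polytope. Give it the Euclidean topology, which is at least as fine as the induced topology. Put
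$$P(x)=\{y\in\Delta:x\notin M(y)\}.$$
The KKM property gives $x\notin\operatorname{Conv}P(x)$. Condition (iii) with $K=\Delta$ gives (P1). Condition (ii), together with $x\notin P(x)$, gives (P2). By Proposition 2.1, $\Delta\cap M[\Delta]\neq\emptyset$.

**2)** We use the cluster point argument of [2]. Let $\mathcal D$ be a family of convex subsets of $X$, directed by inclusion, with union $G$. Suppose that $K\subset G$ is compact and that there is $z_D\in K\cap M[D]$ for each $D\in\mathcal D$. Let $z\in K$ be a cluster point of the net $(z_D)$.

For $y\in G$, we eventually have $[z,y]\subset D$. Hence $z\in\operatorname{cl}(K\cap M[z,y])$, and (iii) gives $z\in M(y)$. Thus $z\in K\cap M[G]$.

**3)** As in [10], we pass to the limit twice. First let $G\subset X$ be nonempty, convex, and compact. Apply step 2 with $K=G$ and the family of polytopes in $G$. By step 1, we obtain $G\cap M[G]\ne\emptyset$.

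Now let $\mathcal D$ consist of the sets $D=\operatorname{Conv}(C_0\cup N)$ with $N\subset X$ finite. Each is compact, being a continuous image of the product of $C_0$ and a simplex. Hence $\emptyset\ne M[D]\subset M[C_0]\subset K_0$. Step 2 with $G=X$ and $K=K_0$ completes the proof. □

We now compare the hypotheses with the earlier ones. Theorem 2.1 is a special case of Theorem 2.2. Indeed, (a) gives (i), (b) with $D=[z,y]$ gives (ii), and (c) with $D=[z,y]$ and $K=\{z\}$ gives (iii).

Next, let $D=[z,y]$. Since $z\in M(z)$, the premise of (ii) implies
$$z\in\bigcap_{v\in D}\operatorname{cl}_D(M(v)\cap D).$$
Transfer closedness on $D$, as in [8, 15], says that this intersection equals $D\cap M[D]$. It therefore implies (ii). Intersectional closedness on $D$, the notion used in [7], says that the intersection equals $\operatorname{cl}_D(D\cap M[D])$. Together with (iii), it also implies (ii). So in the setting of Theorem 2.2 these hypotheses are needed on segments only.

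The following example shows that the gain is strict.

**Example 2.1** Let $X=[-1,1]^2$. Put $\beta(x)=0$ for $x_1\le0$, and
$$\beta(x)=(\pi-3x_1)\max\{0,\,1-|2+x_2/x_1^2|\}\qquad\text{for }x_1>0.$$
Let $T(x)=(\sin\beta(x),-\cos\beta(x))$, and consider the KKM covering
$$M(y)=\{x\in X:\langle T(x),y-x\rangle\ge0\}.\tag{6}$$

The function $\beta$ is continuous on $X\setminus\{0\}$. It is positive only where $x_1>0$ and $x_1^2<-x_2<3x_1^2$. Each line through $0$ avoids this region near $0$. Hence $T$ is continuous on every segment, and (ii) holds. Condition (i) is trivial.

If $\beta(x)>0$, then
$$\langle T(x),x\rangle=x_1\sin\beta+|x_2|\cos\beta>0.$$
This is clear for $\beta\le\pi/2$. For $\beta>\pi/2$ it follows from $\tan(\pi-\beta)\ge3x_1>|x_2|/x_1$. Thus $T=T(0)$ on $M(0)$, which gives (iii) at $z=0$. At other points (iii) follows from continuity. So Theorem 2.2 applies.

On the other hand, $0\notin M(y)$ exactly when $y_2>0$. Along $x^t=(t,-2t^2)$ we have $T(x^t)\to(0,1)=-T(0)$ as $t\downarrow0$. It follows that $0\in\operatorname{cl}M(y)$ for every $y\in X$, whereas $0\notin\operatorname{cl}M[X]$ by (iii). Thus $M$ is neither closed-valued, nor transfer closed, nor intersectionally closed on the polytope $X$.

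Moreover, let $P(x)=\{y\in X:x\notin M(y)\}$, which is convex. If $y^t\in P(x^t)$, then every cluster point $y$ of $y^t$ satisfies $y_2\le0$ and so lies outside $P(0)\neq\emptyset$. Hence $P$ has no nonempty-valued submap with closed graph near $0$. The continuous inclusion property of [12] fails as well.

**Example 2.2** Neither (ii) nor (iii) can be omitted, even on compact sets in finite dimensions. In both cases below, $M$ is given by (6).

(a) Let $X=[-1,1]$, with $T(x)=-1$ for $x\le0$ and $T(x)=1$ for $x>0$. Since $M(0)=\{0\}$ and $T$ is continuous off $0$, condition (iii) holds. However, $M[X]=\emptyset$.

(b) Let $X$ be the closed unit disk. Put $T(0)=(1,0)$. In polar coordinates $0<r\le1$, $0\le\theta\le2\pi$, put $T=(\cos\alpha,\sin\alpha)$, where
$$\alpha=2\pi\min\Bigl\{1,\max\Bigl\{0,\frac{\theta-r(1-r)}{2\pi r-r(1-r)}\Bigr\}\Bigr\}.$$
Then $T$ is continuous off $0$ and equals $(1,0)$ near $0$ on every ray. Hence every $M(y)$ is closed on every segment, and (ii) holds. But $T$ has no zero and $T(x)=x$ on the unit circle, so $M[X]=\emptyset$.

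### 2.3 Extended real-valued equilibria

From now on, $C$ is a nonempty convex subset of a topological vector space $E$. We are given $f:C\to(-\infty,+\infty]$ with $f\not\equiv\infty$, and a bifunction $\varphi:C\times C\to\mathbb R$ that is nonnegative on the diagonal.

We say that $x\in C$ *satisfies the equilibrium inequality on* $D\subset C$ if
$$f(x)\le\varphi(x,v)+f(v)\qquad\forall v\in D.$$
The problem $\mathcal P[\varphi,f;D]$ asks for such a point in $D$.

**Theorem 2.3** *Suppose that the following conditions hold.*

(A1) *For each $x\in C$, the function $f+\varphi(x,\cdot)$ is quasiconvex.*

(A2) *There are a nonempty convex compact set $C_0\subset C$ and a compact set $K_0\subset C$ such that, for every $x\in C\setminus K_0$, some $y\in C_0$ satisfies $\varphi(x,y)+f(y)<f(x)$.*

(A3) *If $z,y\in C$ are distinct, $w\in(z,y)$, and every $x\in(z,w)$ satisfies the equilibrium inequality on $[x,y]$, then $f(z)\le\varphi(z,y)+f(y)$.*

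(A4) *If $z,y\in C$, a net $(x_t)$ in a compact subset of $C$ converges to $z$, and every $x_t$ satisfies the equilibrium inequality on $[z,y]$, then $f(z)\le\varphi(z,y)+f(y)$.*

*Then $\mathcal P[\varphi,f;C]$ has a solution in $K_0$.*

*Proof* Put $M(y)=\{x\in C:f(x)\le\varphi(x,y)+f(y)\}$. By (A1), the set
$$\{y\in C:\varphi(x,y)+f(y)<f(x)\}$$
is convex. It does not contain $x$, since $\varphi(x,x)\geq0$. Hence $M$ is a KKM covering. Conditions (A2)–(A4) are conditions (i)–(iii) of Theorem 2.2. □

In [10, Theorem 2.3], the function $f-\varphi(\cdot,y)$ must be lower semicontinuous on all polytopes. For (A3) it is enough that its restriction to each segment $[z,y]$ be lower semicontinuous at $z$. The other hypotheses of that theorem imply (A1), (A2), and (A4).

## 3 Bifunctions of monotone type. Reduction to segments

As in [10], $\varphi$ is *hemicontinuous* if $s\mapsto\varphi(z+s(y-z),y)$, $s\in[0,1]$, is upper semicontinuous at $0$ for all $z,y\in C$. It is *pseudomonotone* in the sense of Brézis if, for every net in $C$, the relations $x_t\to z\in C$ and $\liminf\varphi(x_t,z)\ge0$ imply
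$$\limsup\varphi(x_t,y)\le\varphi(z,y)\qquad\forall y\in C.$$

**Theorem 3.1** *Let $f$ be lower semicontinuous, let $\varphi$ be hemicontinuous, and assume* (A1) *and* (A2)*. If* (A4) *holds, then $\mathcal P[\varphi,f;C]$ is solvable.*

*Condition* (A4) *holds if $\varphi$ is pseudomonotone and one of the following is satisfied:*

(B1) *$\operatorname{dom}f=\{f<\infty\}$ is closed in $C$, as is the case for real-valued $f$;*

(B2) *for each $y\in\operatorname{dom}f$, the function $\varphi(\cdot,y)$ is bounded above on compact subsets of $C$.*

*Proof* The premise of (A3) gives $f(x)\le\varphi(x,y)+f(y)$ on $(z,w)$. Letting $x\to z$ along this segment proves (A3). So Theorem 2.3 yields the first assertion.

For the second, let $(x_t)$, $z$, and $y$ be as in (A4). We may assume that $f(y)<\infty$. Since $f(x_t)\le\varphi(x_t,y)+f(y)$, either of (B1) and (B2) gives $f(z)<\infty$. We can now argue as in [10, Proposition 3.1]. From $\varphi(x_t,z)\ge f(x_t)-f(z)$ we obtain $\liminf\varphi(x_t,z)\ge0$. Therefore
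$$f(z)\le\liminf f(x_t)\le\limsup\varphi(x_t,y)+f(y)\le\varphi(z,y)+f(y).\qquad\square$$

**Remark 3.1**

1) Conditions (B1) and (B2) serve only to exclude $f(z)=\infty$. This case is not treated separately in [10, Proposition 3.1], but pseudomonotonicity and lower semicontinuity alone do not exclude it. On $C=[0,1]$, let $f(x)=1/x$ and $\varphi(x,y)=(y-x)/x^2$ for $x>0$, with $f(0)=\infty$ and $\varphi(0,\cdot)=0$. The bifunction is pseudomonotone, because $\varphi(x,0)\le-1$ for $x>0$. Every $x>0$ is a solution and $0$ is not, so (A4) fails.

2) The pseudomonotone case contains bifunctions that are not upper semicontinuous on polytopes. In Example 2.1, let $f=0$, and put $\varphi(x,y)=0$ if $x\in M(y)$ and $\varphi(x,y)=-1$ otherwise. This bifunction is quasiconvex in $y$ and hemicontinuous. It is pseudomonotone, because $x_t\to z$ and $x_t\in M(z)$ imply $T(x_t)\to T(z)$. But $\varphi(\cdot,y)$ is not upper semicontinuous at $0$ when $y_2>0$.

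3) The monotone result [10, Theorem 3.2] is now a special case of the first assertion of Theorem 3.1. Under its hypotheses, (A4) follows from Minty's argument, as shown in [10] after Proposition 3.2.

For convex problems, our one-dimensional condition is also necessary in the following sense.

**Theorem 3.2** *Suppose that $\varphi$ vanishes on the diagonal, $f+\varphi(x,\cdot)$ is convex for every $x\in C$, and* (A4) *holds. Then the following are equivalent.*

1. *Condition* (A3) *holds.*
2. *$\mathcal P[\varphi,f;D]$ is solvable for every nonempty convex compact set $D\subset C$.*
3. *$\mathcal P[\varphi,f;D]$ is solvable for every closed segment $D\subset C$.*

*In particular, statement 3 together with* (A2) *implies that $\mathcal P[\varphi,f;C]$ is solvable.*

*Proof* If $f\equiv\infty$ on $D$, every point of $D$ is a solution. Otherwise, under (A3), Theorem 2.3 applies on $D$ with $C_0=K_0=D$. Thus 1 implies 2. Clearly 2 implies 3.

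Assume 3. Let $z,y,w$ satisfy the premise of (A3), and suppose that $\varphi(z,y)+f(y)<f(z)$. Then $f(y)<\infty$, and the premise shows that $f$ is finite on $(z,w)$. For every $v\in(z,w)$ we have
$$\varphi(z,v)+f(v)<f(z).$$
This is obvious if $f(z)=\infty$. Otherwise it follows from convexity and $\varphi(z,z)=0$.

A solution $x_v$ of $\mathcal P[\varphi,f;[z,v]]$ therefore lies in $(z,v]$. By the premise of (A3), it also satisfies the equilibrium inequality on $[x_v,y]$, and hence on all of $[z,y]$. As $v\to z$, the points $x_v$ converge to $z$ within the compact set $[z,y]$. Now (A4) gives $f(z)\le\varphi(z,y)+f(y)$, a contradiction. So 3 implies 1.

The last assertion follows from Theorem 2.3. □

## 4 Variational inequalities with set-valued operators

Let $S:C\to2^{E^*}$ have nonempty, convex, $\sigma(E^*,E)$-compact values, and put
$$\varphi_S(x,y)=\max_{\xi\in S(x)}\langle\xi,y-x\rangle.$$
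For $\varphi_S$ and $f=0$, condition (A4) is the C-pseudomonotonicity of Inoan and Kolumbán [13], restricted to nets in compact sets.

Following Hadjisavvas [11], $S$ is *upper sign-continuous* if, for distinct $z,y\in C$,
$$\min_{\xi\in S(x)}\langle\xi,y-z\rangle\ge0\quad\forall x\in(z,y)\qquad\Longrightarrow\qquad\varphi_S(z,y)\ge0.$$
The next theorem needs no upper semicontinuity of $S$ on finite-dimensional parts of $C$.

**Theorem 4.1** *Let $S:C\to2^{E^*}$ be upper sign-continuous with nonempty, convex, $\sigma(E^*,E)$-compact values. Suppose that $\varphi_S$ and $f=0$ satisfy* (A2) *and* (A4)*. Then there are $\hat x\in C$ and $\hat\xi\in S(\hat x)$ with*
$$\langle\hat\xi,y-\hat x\rangle\ge0\qquad\forall y\in C.$$

*Proof* Condition (A1) is clear. To verify (A3), let $z,y,w$ satisfy its premise, and suppose that $\varphi_S(z,y)<0$. By (A4), after moving $w$ closer to $z$, no $x\in(z,w)$ satisfies the equilibrium inequality on $[z,y]$.

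Each such $x$ satisfies it on $[x,y]$. Hence $\varphi_S(x,v)<0$ for some $v\in[z,x)$, which means that
$$\min_{\xi\in S(x)}\langle\xi,w-z\rangle>0.$$
Upper sign-continuity gives $\varphi_S(z,w)\ge0$. Since $w-z$ is a positive multiple of $y-z$, this contradicts $\varphi_S(z,y)<0$.

Theorem 2.3 now yields $\hat x\in C$ with $\varphi_S(\hat x,y)\ge0$ for all $y\in C$. The function $\langle\xi,y-\hat x\rangle$ is affine in each variable and continuous in $\xi$ on the convex compact set $S(\hat x)$. By Kneser's minimax theorem [16],
$$\max_{\xi\in S(\hat x)}\inf_{y\in C}\langle\xi,y-\hat x\rangle=\inf_{y\in C}\varphi_S(\hat x,y)\ge0.\qquad\square$$

## 5 Concluding remarks. An outlook

The closure condition of Brézis, Nirenberg, and Stampacchia is normally used to pass from finite to infinite dimensions. Proposition 2.1 shows that it also permits the passage from dimension one to every finite dimension.

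We have kept the coercivity condition of [10]. The solvability on compact convex subsets, established in the proof of Theorem 2.2, does not use it and can serve as the starting point for other coercivity conditions. Our proof depends on affine dimension and on separation by hyperplanes. We do not know whether the result extends to abstract convex spaces.
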